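# The number of facets in the variable splitting relaxation for hv-convex (0,1)-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Flatberg use variable splitting to bound the number of neighboring ones in a (0,1)-matrix with given line sums. Their relaxation involves one polytope for each row and column, and they note that no complete linear description is known. We estimate the size of such a description. For a line of length $N$ with sum $b$, where $0<b<N$, both the number of facets and the number of all faces equal $\min\{b,N-b\}!$ up to a factor $(\log N)^{O(N)}$. A half-filled row thus has $N^{(1/2+o(1))N}$ facets. Some facets need integer coefficients that are exponential in $\min\{b,N-b\}$.

*Keywords:* Discrete tomography; Integer programming; 0/1-polytopes

## 1. Introduction

Let $\mathfrak A(R,S)$ be the class of $m\times n$ (0,1)-matrices with row sums $R$ and column sums $S$. A matrix is hv-convex if its ones are consecutive in every row and column. Deciding whether $\mathfrak A(R,S)$ contains such a matrix is NP-complete [13]. Dahl and Flatberg [4] proposed to maximize the number of neighboring ones instead. With a variable $y_e$ for each pair $e$ of neighboring positions, their problem is

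$$\max\Big\{\sum_e y_e:\ [x_{i,j}]\in\mathfrak A(R,S),\ \ y_e\in\{0,1\},\ \ y_e\le x_{i,j}\text{ for }(i,j)\in e\Big\}.\tag{1}$$

Their variable splitting bound equals the maximum of $\sum_e y_e$ over $P^h\cap P^v$. Here $P^h$ is the convex hull of the 0/1 vectors that satisfy the constraints within rows, and $P^v$ is defined likewise for columns. They point out in [4, Section 4] that no complete linear description of these polytopes is known, and use a flow formulation with polynomially many extra variables.

Since the rows are independent, describing $P^h$ amounts to describing the *row polytope*

$$Q(N,b)=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^N\times\{0,1\}^{N-1}:\ \sum_k x_k=b,\ \ y_k\le x_k,\ \ y_k\le x_{k+1}\Big\}.$$

We assume $N\ge3$ and $0<b<N$, and put $\beta=\min\{b,N-b\}$. Let $F(N,b)$ be the number of facets of $Q(N,b)$ and $\Phi(N,b)$ the number of its nonempty faces. Logarithms are to base 2.

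Without the equation $\sum_kx_k=b$ the constraints are totally unimodular, and there are only $O(N)$ facets. Related quadratic polytopes with a cardinality constraint were studied by Mehrotra [11]. Köppe, Louveaux and Weismantel [9] studied polytopes in which extra variables indicate the value of a sum. For a sum of 0/1 variables they gave a description of exponential size. Polytopes of this kind occur as faces of $Q(N,b)$, and our construction uses them.

For general 0/1-polytopes, superexponential facet numbers were first obtained by Bárány and Pór [1]. See Friedland [7] for a recent improvement, and Castillo and Ferroni [2] for almost factorial examples. In dimension $d$ there are $O((d-2)!)$ facets [6], which gives $F(N,b)\le N^{(2+o(1))N}$. For a half-filled row we know of no better upper bound and no superexponential lower bound.

We prove that

$$\log F(N,b)=\beta\log N+O(N\log\log N),\tag{2}$$

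and that the same holds for $\Phi(N,b)$. If $b/N$ tends to $\rho\in(0,1)$, the number of facets is therefore $N^{(\min\{\rho,1-\rho\}+o(1))N}$.

The upper bound is the harder half. We identify a face by an integer vector, in the spirit of Graham, Yao and Yao [8], and show that this vector has a short encoding. Two known ideas enter: parametric submodular minimizers are nested [12], and long progressions in sumsets yield improving exchanges, as in proximity results for knapsack problems [3].

The facets are constructed in Section 2. Section 3 examines the structure of optimal and nearly optimal rows, and Section 4 derives the upper bound. In Section 5 the facets are transferred to problem (1) for square matrices with equal line sums.

## 2. A construction of facets

We call the elements of $[N]=\{1,\dots,N\}$ *cells*, and write inequalities as

$$\sum_k c_kx_k-\sum_k d_ky_k\ge c_0.\tag{3}$$

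*The face*: Let $1\le w_i\le\ell_i$ be integers for $i=1,\dots,g$, with $\ell=\sum_i\ell_i\le\beta$. Choose disjoint intervals of cells $J_0,J_1,\dots,J_g$ of lengths $\ell,\ell_1,\dots,\ell_g$. Among the remaining cells, fix $b-\ell$ to one and the others to zero. Require

- $y_k=x_{k+1}$ if $k$ and $k+1$ lie in the same $J_i$, and $y_k=0$ otherwise;
- $y_k=x_k$ if $k$ and $k+1$ are among the first $w_i$ cells of $J_i$, for $i\ge1$.

These equations define a face $T$ of $Q(N,b)$. At a vertex of $T$ the ones in $J_i$ form an initial segment, of length $z_i$ say. The vertices correspond to all tuples

$$z=(z_1,\dots,z_g),\qquad z_i\in\{0\}\cup\{w_i,\dots,\ell_i\}.$$

We have $z_0=\ell-|z|$, where $|z|=z_1+\dots+z_g$ is the *total* of $z$.

The variable of the $j$th cell of $J_i$ indicates whether $z_i\ge j$. The affine functions on $T$ are therefore exactly the functions

$$a(z)-h(|z|),\qquad a(z)=\sum_{i=1}^g a_i(z_i),\quad a_i(0)=0,$$

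with $a_i$ and $h$ otherwise arbitrary. Given $a$, let $h(k)$ be the minimum of $a$ over the tuples of total $k$. Call $z$ *optimal* if $a(z)=h(|z|)$. The optimal tuples are the vertices of a face $T_a$ of $T$.

*The costs*: Take a finite family of integer triples, each with sum zero. Let $\Lambda$ be the set of their entries, and let $t_0=\min\Lambda$. Assume that the family is *rigid*, meaning that $1\in\Lambda$ and that every function $\sigma:\Lambda\to\mathbb R$ with sum zero on each triple satisfies $\sigma(t)=t\sigma(1)$.

We use two kinds of intervals, each with a nondecreasing sequence $t_{i,1},t_{i,2},\dots$ from $\Lambda$.

- For each triple there are five *short* intervals. They have $w_i=4$ and $\ell_i=7$, and their sequence is the triple in nondecreasing order.
- There is any number of *long* intervals. They have $w_i=8$ and $\ell_i=8+p$, and their nondecreasing sequences of length $p$ may be chosen freely.

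Define

$$a_i(w_i+j)=w_it_0+t_{i,1}+\dots+t_{i,j}\qquad(0\le j\le \ell_i-w_i).$$

Thus $J_i$ is filled by a first step of length $w_i$ and slope $t_0$, followed by *unit steps* with slopes $t_{i,j}$. The purpose of the first steps is that a tuple of total 7 must fill exactly one short interval.

**Proposition 2.1.** *Some facet of $Q(N,b)$ meets $T$ exactly in $T_a$. If (3) defines this facet, there are numbers $\mu>0$ and $\nu$ such that $c_k-d_{k-1}=\mu t+\nu$ whenever cell $k$ is added by a unit step of slope $t$.*

**Proof.** Let $a'(z)-h'(|z|)$ be an affine function that vanishes on $T_a$. Then $a'$ takes equal values on optimal tuples of equal total. A tuple that takes all steps of slope less than $t$, and none of slope greater than $t$, minimizes $a(z)-t|z|$ and so is optimal.

Consider two unit steps of slope $t$ in different intervals. Stop just before them in these two intervals, and take exactly the steps of slope less than $t$ in the others. Adding either unit step gives an optimal tuple, so the two steps change $a'$ by the same amount. Every $t\in\Lambda$ is the slope of a unit step in at least five intervals. Hence all unit steps of slope $t$ change $a'$ by the same amount $\sigma(t)$.

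Tuples that use only steps of slope $t_0$ are optimal. Comparing such tuples of total 4, and then of total 8, shows that the first step changes $a'$ by a common amount $\alpha$ in the short intervals and by $2\alpha$ in the long ones. Now take the five intervals of a triple containing $t_0$. Comparing $(5,5,5,5,0)$ with $(4,4,4,4,4)$ on these gives $\alpha=4\sigma(t_0)$.

Every tuple of total 7 fills one short interval and has cost $4t_0$. All these tuples are therefore optimal, and $\sigma$ has the same sum $3\nu$ on every triple. Rigidity gives $\sigma(t)=\mu t+\nu$ for some $\mu$. Consequently $a'(z)=\mu a(z)+\nu|z|$. Evaluating at an optimal tuple of each total gives

$$a'(z)-h'(|z|)=\mu\big(a(z)-h(|z|)\big).$$

Moreover $T_a\ne T$: on two intervals of a nonconstant triple, $(6,5)$ is cheaper than $(7,4)$. Thus $T_a$ is a facet of $T$. Some facet of $Q(N,b)$ contains $T_a$ but not $T$, and so meets $T$ exactly in $T_a$.

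Apply the argument above to the slack of (3). A unit step adding cell $k$ changes $a'$ by $c_k-d_{k-1}$. The slack is nonnegative and not identically zero on $T$, so $\mu>0$. □

Fix the triples and the positions of the intervals. The short intervals determine $\mu$ and $\nu$, so different sequences on the long intervals give different facets.

Now let $\beta$ be large, $p=\lceil\log\beta\rceil$ and $K=\lfloor\beta/p\rfloor$. The $2K$ triples

$$(-j,0,j)\quad(0\le j\le K),\qquad(-j-1,1,j)\quad(1\le j<K)$$

force $\sigma(0)=0$, $\sigma(-j)=-\sigma(j)$ and $\sigma(j+1)=\sigma(j)+\sigma(1)$, so they form a rigid family. Their intervals have total length $70K$. This leaves room for $q=\lfloor(\beta-70K)/(p+8)\rfloor$ long intervals. Each has at least $K^p/p!\ge(K/p)^p$ possible sequences, and $qp=\beta-O(\beta/\log\beta)$. This gives the lower bound.

**Theorem 2.2.** *There is a constant $c>0$ such that $F(N,b)\ge(c\beta/\log^2\beta)^\beta$ whenever $\beta$ is sufficiently large.*

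A different choice of triples shows that arbitrary integers occur in the facets.

**Proposition 2.3.** *Let $u_1,\dots,u_r$ be integers, $r\ge1$, and let $s=\sum_i\lceil\log(|u_i|+2)\rceil$. If $\beta\ge220s$, then $Q(N,b)$ has a facet-defining inequality (3) in which $c_k-d_{k-1}$ takes the values $u_1,\dots,u_r$ at $r$ distinct cells.*

**Proof.** Reduce each $|u_i|\ge2$ to 1 by halving even numbers and subtracting one from odd numbers. At most $2s$ numbers $j\ge2$ appear. For each of them take the triple $(-j,0,j)$, together with $(-j,j/2,j/2)$ if $j$ is even and $(-j,1,j-1)$ if $j$ is odd. Add $(0,0,0)$ and $(-1,0,1)$. The family is rigid by induction on $j$.

For each $i$ use one long interval with $p=1$ and sequence $(u_i)$. The total length is at most $35(4s+2)+9r\le220s$. Apply Proposition 2.1, subtract $\nu$ times the equation $\sum_kx_k=b$, and divide by $\mu$. □

**Remark.** Take $(u_1,u_2,u_3)=(0,1,2^j)$ with $j=\lfloor\beta/220\rfloor-4\ge1$. In any integral inequality for this facet, the three values are $\nu$, $\nu+\mu$ and $\nu+2^j\mu$, with $\mu\ge1$. Some coefficient therefore has absolute value at least $2^{j-2}=2^{\Omega(\beta)}$.

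## 3. Runs and exchanges

For the upper bound we may assume that $N$ exceeds a suitable absolute constant. Put

$$L=\lceil\log N\rceil+1,\qquad\gamma=L^4.$$

The *scale* of a positive integer $w\le N$ is the least power of two that is at least $w$. The scale of an interval is that of its length. There are at most $L$ scales.

*Runs*: A *run* of $V\subseteq[N]$ is a maximal interval contained in $V$, and a *gap* is a run of its complement. Two sets are *separated* if no cell of one is equal or adjacent to a cell of the other. Let $\chi(V)=(x,y)$, where $x$ is the incidence vector of $V$ and $y_k=x_kx_{k+1}$. Then $\chi(V)$ is the sum of $\chi(I)$ over the runs $I$ of $V$. For separated sets $M_1,M_2$ we have

$$\chi(V)+\chi(V\triangle M_1\triangle M_2)=\chi(V\triangle M_1)+\chi(V\triangle M_2).\tag{4}$$

*Moves*: A *cost function* has the form

$$\phi(V)=\sum_{k\in V}c_k-\sum_{k,k+1\in V}d_k,\qquad d_k\ge0.$$

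In this section we fix a *generic* cost function, that is, one whose $2N-1$ coefficients are linearly independent over $\mathbb Q$. Put $\phi_\lambda(V)=\phi(V)-\lambda|V|$. If $M$ is a run of $V\setminus U$ or of $U\setminus V$, then

$$\phi_\lambda(V\triangle M)+\phi_\lambda(U\triangle M)\le\phi_\lambda(V)+\phi_\lambda(U).\tag{5}$$

Indeed, moving a run $M$ of $V\setminus U$ from $V$ to $U$ affects only the pairs leaving $M$, and a neighbor of $M$ in $V$ also lies in $U$. Moving all runs of $V\setminus U$ shows that $\phi$ is submodular.

A *$\lambda$-move* of $V$ is a set $M$ with $\phi_\lambda(V\triangle M)<\phi_\lambda(V)$. Its *shift* is $|V\triangle M|-|V|$. A move with shift zero is an *improvement*; this notion does not depend on $\lambda$. We call $V$ *settled* if it does not have two separated improvements.

*Parametric minimizers*: A *frame* is an interval $B$ together with a subset $\theta$ of the at most two cells adjacent to $B$ from outside. Its *configurations* are the sets $Y$ with $\theta\subseteq Y\subseteq B\cup\theta$. A configuration is *extreme* if it minimizes some $\phi_\lambda$ among the configurations.

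Distinct sets have distinct costs. Also, no three sets have the same value of $\phi_\lambda$: three distinct 0/1 vectors are not collinear, so eliminating $\lambda$ would give a rational relation among the coefficients. Hence every extreme configuration is the unique minimizer for some $\lambda$.

If $Y$ and $Y'$ are minimizers for $\lambda<\mu$, respectively, submodularity gives

$$\phi_\lambda(Y\cap Y')+\phi_\mu(Y\cup Y')\le\phi_\lambda(Y)+\phi_\mu(Y')-(\mu-\lambda)|Y\setminus Y'|,$$

so $Y\subseteq Y'$. Thus the extreme configurations form a chain.

Taking $B=[N]$, we can assign a *time* $t(k)$ to each cell so that

$$U(\lambda)=\{k:t(k)\le\lambda\}$$

minimizes $\phi_\lambda$ over all subsets of $[N]$. The cells with a given time form an interval, since otherwise (5) would produce a third minimizer.

Let $\mathcal R$ be the family of all runs of the sets $U(\lambda)$. Any two members are nested or separated. For $I\in\mathcal R$ let $t(I)=\max_{k\in I}t(k)$, and choose a cell attaining this maximum as the *root* of $I$. Then $I$ is the only new run that appears at time $t(I)$. Distinct members of $\mathcal R$ therefore have distinct times and distinct roots.

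**Lemma 3.1.** *Let $V\subseteq[N]$ and $\lambda\in\mathbb R$.*

(i) *If $I\in\mathcal R$, $t(I)<\lambda$ and $I\not\subseteq V$, then $I\setminus V$ is a $\lambda$-move.*

(ii) *If $\mu>\lambda$, every nonempty union of runs of $V\setminus U(\mu)$ is a $\lambda$-move.*

(iii) *If a union $W$ of runs of $V$ contains $p$ roots with times greater than $\lambda$, then $W$ contains $\lambda$-moves with $p$ different negative shifts.*

**Proof.** By (4) and (5), adding runs of $U(\mu)\setminus V$ to $V$ does not increase $\phi_\mu$. The same holds for deleting runs of $V\setminus U(\mu)$. The change in $\phi_\lambda$ equals the change in $\phi_\mu$ plus $\mu-\lambda$ times the shift. This gives (i), with $\mu=t(I)$, and (ii). For (iii), delete $W\setminus U(\mu)$ with $\mu$ slightly below the time of each root in turn. □

To combine moves into an improvement we use the following result.

**Theorem 3.2** (Lev [10, Corollary 1]). *Let $k,l\ge1$ and $\nu\ge3$ be integers. Let $A_1,\dots,A_k\subseteq[0,l]$ be sets of integers, each with at least $\nu$ elements and none contained in an arithmetic progression with difference greater than 1. If $k\ge2\lceil(l-1)/(\nu-2)\rceil$, then $A_1+\dots+A_k$ contains at least $k(\nu-1)$ consecutive integers.*

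**Lemma 3.3.** *Let $V$ be settled and let $D$ be a positive integer. Suppose that each of $\gamma^3$ pairwise separated intervals contains $\lambda$-moves with at least $D/\gamma$ different shifts in $[-D,-1]$. Let $M_1,\dots,M_r$ be pairwise separated $\lambda$-moves with shifts in $[1,D]$, each separated from all but at most two of the intervals. Then the shifts of the $M_j$ sum to less than $\gamma^2D$ in absolute value. The same holds with the signs of all shifts reversed.*

**Proof.** The two cases are symmetric. Suppose that the shifts sum to $\Sigma\ge\gamma^2D$. Charge to each interval the shifts of the $M_j$ that are not separated from it. The total charge is at most $2\Sigma$.

Keep the $32\gamma^2\le\gamma^3/4$ intervals with the least charge, and discard the moves charged to them. The remaining moves have total shift at least $\Sigma/2\ge21\gamma D$. We can therefore form two mutually separated collections, each with $16\gamma^2$ intervals and with moves $M_j$ of total shift at least $10\gamma D$. It suffices to find an improvement in each collection.

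For each interval take the set of its available shifts in $[-D,-1]$, change their signs, and include 0. Adding these sets in pairs gives $8\gamma^2$ subsets of $[0,2D]$. Each contains 0 and has at least $\nu=\lceil D/\gamma\rceil+2$ elements, so its greatest common divisor is at most $2\gamma$. Some $4\gamma$ of them have the same greatest common divisor $q$.

Divide these sets by $q$ and apply Theorem 3.2 with $k=4\gamma$ and $l=2D$. Their original sumset lies in $[0,8\gamma D]$, and we conclude that it contains $D$ consecutive positive multiples of $q$.

Among any $q$ integers, some nonempty subfamily has sum divisible by $q$. Repeatedly extract such a subfamily of at most $q$ moves $M_j$, until fewer than $q$ remain. The accumulated shift starts at 0, stays divisible by $q$, grows by at most $qD$ at a time, and ends at $8\gamma D$ or more. At some stage it is one of the $D$ multiples above, and can be cancelled by at most one move from each interval. By (4), the union of these separated moves is an improvement. □

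The next lemma shows that, apart from a few runs each, all settled sets draw on the same family of about $N$ or fewer intervals.

**Lemma 3.4.** *There is a family $\mathcal E$ of $O(N/L)$ intervals, depending only on $\phi$, such that every settled set has $O(\gamma^4)$ runs outside $\mathcal R\cup\mathcal E$.*

**Proof.** We treat each scale $D$ separately. If $D>N/L^2$, any set has at most $2L^2$ runs of this scale, and nothing needs to be done. Otherwise put $\ell=L^2D$ and consider the blocks

$$B_i=[N]\cap(i\ell,(i+2)\ell],\qquad0\le i<N/\ell.$$

They carry at most $8N/\ell$ frames in all. Distinct blocks whose indices agree modulo 3 are separated. Every interval of scale $D$ lies in some block together with its neighbors in $[N]$.

Call a run of a configuration *inner* if it has scale $D$ and lies in the block together with its neighbors. A configuration has at most $4L^2$ inner runs. For each frame $(B,\theta)$ we put two kinds of intervals into $\mathcal E$.

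*Extreme configurations*: Let $Y$ be the unique minimizer of $\phi_\lambda$ in the frame. By (5),

$$\text{no run of }Y\setminus U(\lambda)\text{ or of }U(\lambda)\setminus Y\text{ is contained in }B.\tag{6}$$

Every inner run $I$ of $Y$ therefore lies in $U(\lambda)$. If $I\notin\mathcal R$, one of its neighbors also lies in $U(\lambda)$. Suppose it is the left one. By (6), all cells of $B$ to the left of $I$ lie in $U(\lambda)\setminus Y$.

Let $(I,Y,\lambda)$ and $(I',Y',\lambda')$ both have this property, with $\lambda\le\lambda'$. We claim that $I\subseteq I'$. If not, then since $Y\subseteq Y'$, the interval $I$ lies in a run of $Y'$ to the right of $I'$. The gap of $Y'$ following $I'$ is then to the left of $I$, and so lies in $U(\lambda)\subseteq U(\lambda')$. This contradicts (6) for $Y'$.

These intervals are thus nested, so there are at most $D$ of them. The same holds for right neighbors. We put these at most $2D$ intervals into $\mathcal E$.

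*Other cheapest configurations*: Let $Y_k$ be the cheapest configuration of size $k$. Let $Y_p,Y_q$ be consecutive extreme configurations, with $w=q-p>0$. Both minimize $\phi_\kappa$ for some slope $\kappa$. For $p<k<q$ the values $\phi_\kappa(Y_k)$ exceed this minimum. They are also distinct, because equality for $k\ne k'$ would imply, by genericity,

$$w\big(\chi(Y_k)-\chi(Y_{k'})\big)=(k-k')\big(\chi(Y_q)-\chi(Y_p)\big).$$

This is impossible, since $w$ does not divide $k-k'$.

For $p<k<q$, call $Y_k$ *ordinary* if

- both $k-p$ and $q-k$ are at least $2w/\gamma$, and
- at least $4w/\gamma$ sizes $k'\in[p,q]$ satisfy $\phi_\kappa(Y_{k'})<\phi_\kappa(Y_k)$.

Each condition fails for at most $4w/\gamma$ values of $k$. The numbers $w$ sum to $|B|\le2\ell$, so at most $16\ell/\gamma$ of the $Y_k$ are neither extreme nor ordinary. We put their inner runs into $\mathcal E$.

In all, scale $D$ contributes at most

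$$\frac{8N}{\ell}\Big(2D+\frac{16\ell}{\gamma}\cdot4L^2\Big)=O(N/L^2)$$

intervals. Hence $|\mathcal E|=O(N/L)$.

*The remaining runs*: Let $V$ be settled. On each block, $V$ induces a frame and a configuration, and a change inside the block has the same effect on the cost of $V$ as on the cost of that configuration. A run of $V$ of scale $D$ outside $\mathcal R\cup\mathcal E$ is an inner run of a configuration that is either ordinary or not the cheapest of its size. In the second case the block contains an improvement, so this happens in at most three blocks.

Suppose that at least $12L\gamma^3$ blocks are ordinary. Classify them by their index modulo 3, by the scale of $w$, and by a side of $k$ that holds at least half of the better sizes $k'$. Some class has $2\gamma^3$ blocks. Let $D'$ be its scale, and suppose that its side is $k'<k$. Choose $\lambda$ and split these blocks into halves with $\kappa\ge\lambda$ and $\kappa\le\lambda$, respectively.

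In each block of the first half, replacing $Y_k$ by a better $Y_{k'}$ with $k'<k$ gives $\lambda$-moves with at least $2w/\gamma\ge D'/\gamma$ different shifts in $[-D',-1]$. In each block of the second half, replacing $Y_k$ by $Y_q$ is a $\lambda$-move with shift between $D'/\gamma$ and $D'$. These shifts sum to at least $\gamma^2D'$, contrary to Lemma 3.3. If the side is $k'>k$, exchange the roles of the halves and use $Y_p$.

Thus $V$ has $O(L^3\gamma^3)$ runs of each scale outside $\mathcal R\cup\mathcal E$, and $O(\gamma^4)$ in all. □

## 4. An upper bound on the number of faces

The dependence on $b$ comes from the next lemma. Keep the generic cost function of Section 3, and let $V_1,\dots,V_h$ be settled sets of size $b$, with $h\le2N$. Put $G=\lfloor N/\gamma^4\rfloor$. Call $I\in\mathcal R$ *frequent* if $|I|\le G$ and $I$ is a run of at least $\gamma^4$ of the $V_i$.

**Lemma 4.1.** *There are at most $b+O(N/L)$ frequent runs.*

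**Proof.** We find one $V_i$ that contains the roots of nearly all frequent runs. Let $H=\lceil9N/\gamma\rceil$. If no scale has $2H$ frequent runs, their number is at most $2LH=O(N/L)$.

Otherwise, lower $\lambda$ until some scale $D$ has exactly $2H$ frequent runs with times greater than $\lambda$, and no scale has more. Choose $\lambda'>\lambda$ so that $H$ of these runs have times below $\lambda'$ and $H$ have times above it. Call them *early* and *late*, respectively. We may assume that neither $\lambda$ nor $\lambda'$ is a time. Note that $D<2G$.

*A set containing most early roots*: Call a late run *rich* if it contains at least $D/\gamma$ late runs, itself included. The maximal members among the late runs that are not rich are disjoint and longer than $D/2$. Hence at most $(2N/D)(D/\gamma)=2N/\gamma$ late runs are not rich, and more than $2N/\gamma$ are rich. Each rich run occurs in at least $\gamma^4$ of the at most $2N$ sets. Some $V=V_i$ therefore has at least $\gamma^3$ rich runs.

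By Lemma 3.1(iii), each of these contains $\lambda'$-moves with at least $D/\gamma$ different shifts in $[-D,-1]$. By Lemma 3.1(i), each maximal early run $I\not\subseteq V$ gives a $\lambda'$-move $I\setminus V$ with shift at most $D$. Such runs $I$ are pairwise separated. They are also separated from the rich runs of $V$, since $I$ neither contains a late run nor lies in $V$.

By Lemma 3.3, $V$ misses fewer than $\gamma^2D\le N/\gamma$ cells of the union of the early runs. It therefore contains at least $8N/\gamma$ of their roots.

*Exchanges at a larger scale*: Divide these roots, from left to right, into batches $k_0<k_1<\dots<k_{3G}$. For large $N$ there are at least $2N/(\gamma G)$ complete batches. For each batch let $Z$ be the interval of cells strictly between $k_0$ and $k_{3G}$. These intervals are pairwise separated, and at most $N/(\gamma G)$ are longer than $\gamma G$. Thus at least $N/(\gamma G)\ge\gamma^3$ have length at most $\gamma G$.

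Consider one of them, and let $\mu=\max\{t(k_0),t(k_G)\}>\lambda$. Both $k_0$ and $k_G$ lie in $U(\mu)$. One is the root of a run of $U(\mu)$ of length at most $G$, which cannot contain the other. Hence $U(\mu)$ has a gap between them. By Lemma 3.1(ii), deleting the cells of this gap from $V$ does not increase $\phi_\lambda$. In the same way, delete a gap between $k_{2G}$ and $k_{3G}$.

In the resulting set, the runs that meet $[k_G,k_{2G}]$ lie in $Z$ and contain $G+1$ roots with times greater than $\lambda$. Apply Lemma 3.1(iii) to these runs. Together with the two deletions, this gives $\lambda$-moves of $V$ inside $Z$ with at least $G$ different shifts in $[-\gamma G,-1]$.

Now take the maximal members $I$ among all frequent runs with times below $\lambda$. Each is shorter than every $Z$, so it is separated from all but at most two of them. Apply Lemma 3.3, with $\gamma G$ in place of $D$, to the nonempty sets $I\setminus V$. It shows that $V$ misses fewer than $\gamma^3G\le N/\gamma$ cells of the union of these runs.

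The roots are distinct cells and $|V|=b$. So at most $b+N/\gamma$ frequent runs have times below $\lambda$. At most $2LH$ have times above it. □

We can now count the faces.

*Reduction to cost functions*: A nonempty face of $Q(N,b)$ consists of the minimizers of some function $\sum c_kx_k-\sum d_ky_k$. At its vertices, $y_k=x_kx_{k+1}$ if $d_k>0$, and $y_k=0$ if $d_k<0$. If $d_k=0$, any feasible value of $y_k$ is allowed.

The face is therefore determined by the signs of the $d_k$ and by the family $\mathcal F$ of cheapest $b$-sets for the cost function with coefficients $c_k$ and $\max\{d_k,0\}$. There are fewer than $3^N$ sign patterns, so it remains to count the families $\mathcal F$.

*A settled basis*: Perturb the cost function to a generic one for which the members of $\mathcal F$ are still cheaper than all other $b$-sets. For $i=1,2,\dots$, let $V_i$ be the cheapest member of $\mathcal F$ such that $\chi(V_i)$ is outside the affine hull of the earlier vectors. This gives an affine basis $\chi(V_1),\dots,\chi(V_h)$ of $\chi(\mathcal F)$, with $h\le2N$.

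Each $V_i$ is settled. Indeed, if it had two separated improvements, (4) would express $\chi(V_i)$ as an affine combination of the vectors of three cheaper $b$-sets. All three lie in the affine hull of the earlier vectors, which contradicts the choice of $V_i$.

The point $h^{-1}\sum_i\chi(V_i)$ lies in the relative interior of $\operatorname{conv}\chi(\mathcal F)$, which is a face of $\operatorname{conv}\{\chi(V):|V|=b\}$. Hence $h$ and the vector $\sum_i\chi(V_i)$ determine $\mathcal F$.

*The encoding*: This vector is the sum of $\chi(I)$ over all runs $I$ of all the $V_i$, counted with multiplicity. We split the sum into three parts and count the possible values of each, over all cost functions.

1. The frequent runs are at most $N$ intervals, any two nested or disjoint. By matching brackets, such a family is determined by the numbers of intervals that start and end at each cell. There are at most $\binom{2N}{N}^2\le16^N$ choices. By Lemma 4.1, the multiplicities can be chosen in at most $(2N)^{b+O(N/L)}=N^b2^{O(N)}$ ways.

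2. The other runs in $\mathcal E$ are specified by $O(N/L)$ intervals and their multiplicities. There are $N^{O(N/L)}=2^{O(N)}$ choices.

3. There remain $O(N\gamma^4)$ runs, counted with multiplicity. Lemma 3.4 gives this bound for those outside $\mathcal R\cup\mathcal E$. At most $hN/G$ are longer than $G$, and the other members of $\mathcal R$ occur fewer than $\gamma^4$ times each. The sum of $\chi(I)$ over any multiset of intervals is determined by the numbers that start and end at each cell. This gives $\binom{O(N\gamma^4)}{N}^2=(\log N)^{O(N)}$ choices.

Altogether there are at most $N^b(\log N)^{O(N)}$ families $\mathcal F$.

If $\phi$ is a cost function, so is $V\mapsto\phi([N]\setminus V)-\phi([N])$. The number of families is thus the same for $b$ and $N-b$, and we may replace $b$ by $\beta$ in the bound. Finally, $N^\beta\le e^N\beta!$ and $\beta!\le\beta^\beta$. Together with Theorem 2.2, and with the constant enlarged to cover bounded $N$ or $\beta$, this proves the main result.

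**Theorem 4.2.** *There is an absolute constant $C$ such that, for $N\ge3$, $0<b<N$ and $\beta=\min\{b,N-b\}$,*

$$\beta!\,(\log N)^{-CN}\le F(N,b)\le\Phi(N,b)\le\beta!\,(\log N)^{CN}.$$

Since $e^{-N}N^\beta\le\beta!\le N^\beta$, estimate (2) follows.

## 5. Facets of the full problem

The column constraints might conceivably make most of the row facets redundant. The following instances show that this need not happen. Let $P^I$ be the convex hull of the feasible solutions of (1).

**Proposition 5.1.** *Let $m=n$ and let all line sums equal $b$, where $3\le b\le n-2$. The facets of $Q(n,b)$, imposed on the first row, define distinct facets of both $P^I$ and $P^h\cap P^v$.*

**Proof.** Take the circulant matrix with $b$ cyclically consecutive ones in each row. In columns 1 and 2 all four row patterns occur, and 11 occurs at least twice. In columns 1 and 3, the patterns 10 and 01 occur twice each. By permuting rows and columns, we can therefore extend any prescribed first row to a matrix in $\mathfrak A(R,S)$ with any one of the following at prescribed positions below the first row:

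- two ones in a row;
- two ones in a column;
- a $2\times2$ identity submatrix.

Fix a facet of $Q(n,b)$. Since every first row extends, it induces a proper face of $P^I$ that projects onto it. For each $j$ the facet has a vertex with $x_j=1$, because the face $x_j=0$ is strictly contained in a proper face $y_k=0$.

Consider an equation that holds on the induced face. For every pair $e$ not contained in the first row, some vertex of the face has ones at both positions of $e$. Either value of $y_e$ is then allowed, so its coefficient is zero. Interchanges in the identity submatrices show that the coefficients of $x_{i,j}$, $i>1$, have the form $u_i+v_j$.

After subtracting line sum equations, we obtain an equation in the variables of the first row alone. It is a combination of the facet equation and equations valid on $Q(n,b)$. The induced face is therefore a facet of $P^I$.

The same argument, applied to $Q(n,b)$ itself, shows that every equation valid on $P^I$ is valid on $P^h\cap P^v$. The latter polytope thus contains $P^I$, has the same dimension, and satisfies the inequality. The inequality defines a facet of it as well. □

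## 6. Conclusions

We have determined the logarithm of the number of facets of the row polytope up to $O(N\log\log N)$. For $n\times n$ matrices with all line sums $\lfloor n/2\rfloor$, a minimal description of $P^h$ has $n^{(1/2+o(1))n}$ inequalities. Any description of $P^h\cap P^v$ in the original variables needs at least $n^{(1/2-o(1))n}$ inequalities, and any integral one needs a coefficient of size $2^{\Omega(n)}$. The extra variables in the formulation of [4] therefore cannot be removed at any reasonable cost. The estimate concerns a single line, so it also applies to lines in further projection directions, a setting considered in [5], when neighbors are consecutive cells of the line.

These results concern exact descriptions. They do not say how many inequalities are needed for the single objective $\sum_e y_e$. Two other questions remain open. The error term dominates (2) when $\beta=O(N\log\log N/\log N)$, so sparse rows call for a finer estimate. It would also be interesting to know whether integer coefficients of size $2^{O(N)}$ always suffice.
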